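# On the Number of Variables Needed to Make an Invex Program Convex

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $F=(f_0,\dots,f_m)$ be a differentiable map on $E^n$. We regard it as the program

$$\min f_0(x)\quad\text{subject to}\quad f_i(x)\le b_i,\quad i=1,\dots,m, \tag{1.1}$$

with variable right-hand side $b$. Hanson [1] proved that the Kuhn–Tucker conditions are sufficient in (1.1) when a single vector function $\eta$, the *kernel*, satisfies

$$\phi(x)-\phi(u)\ge \eta(x,u)\cdot\nabla\phi(u)\quad\text{for all } x,u \tag{1.2}$$

for each of $\phi=f_0,\dots,f_m$. Such programs are called *invex* [2]. The example in [1] becomes convex on taking $\sin x_1$ and $\sin x_2$ as variables. It is therefore natural to ask how far an invex program can be from a convex one.

We measure this by the number of variables that an equivalent program requires. Call $G=(g_0,\dots,g_m)$, defined on $Y\subset E^d$, an *$\varepsilon$-model* of $F$ in $d$ variables if, componentwise,

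$$\begin{aligned}&\text{for each } x \text{ there is } y\in Y \text{ with } G(y)\le F(x)+\varepsilon,\\ &\text{for each } y\in Y \text{ there is } x \text{ with } F(x)\le G(y)+\varepsilon .\end{aligned}\tag{1.3}$$

The model is *convex* if $Y$ and the $g_i$ are convex. No regularity is asked of the correspondence between $x$ and $y$, and $Y$ may carry any number of side constraints. Every program that has the same optimal value as (1.1) for all $b$ is an $\varepsilon$-model for all $\varepsilon>0$. This includes changes of variable, and liftings that are exact for all $b$.

Call a function *coercive* if it tends to $+\infty$ at infinity, and a program coercive if its objective is. It will be shown that, for $n\ge6$ and $m\ge6$, **the number of variables needed for a convex model of a coercive invex program is, in the worst case, exactly $m$**. That many always suffice (Theorem 2.1). For some smooth programs in six variables, with smooth kernels, not one can be saved, even if a small error is allowed (Theorem 6.1).

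Prescribing a nonlinear kernel does not help. Fix any continuous semialgebraic kernel in fewer than $m$ variables that admits a coercive $C^1$ solution of (1.2). Theorem 6.1 gives a six-variable invex program with no model having that kernel. For quasi-convex models we obtain the lower bound $m-4$ (Theorem 7.1).

Families with a common kernel were characterized by Martínez-Legaz [3]. Their relation to convex programs is studied in [2, 4–6], and a common convexifying transformation is the hypothesis of the algorithms in [7]. Boumal, Criscitiello and Rebjock [8] find hidden convexity in a single smooth Polyak–Łojasiewicz function. These papers do not bound from below the number of variables of a model. An analogous result in combinatorial geometry is that of Tancer [9], who found 2-collapsible complexes that can be represented by convex sets only in arbitrarily high dimension.

Several ingredients of the proof are borrowed. Counting sign patterns to bound a dimension is the method of Alon, Frankl and Rödl [10], and independent choices at the incidences of a grid are used by Fox, Pach and Suk [11]. Functions that each ignore one coordinate come from multiparty communication [12]. The digit reversal in Section 5 is as in Chazelle [13]. The exact bound comes from repeating the count, one direction of the grid at a time, until a Borsuk–Ulam argument applies.

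## 2. SUFFICIENCY OF $m$ VARIABLES

The upper bound is a routine scalarization argument.

**THEOREM 2.1.** *Every coercive invex program on $E^n$ with $m$ constraints has a convex $0$-model on $E^m$, and a smooth convex $\varepsilon$-model on $E^m$ for each $\varepsilon>0$.*

*Proof.* For $b\in E^{m+1}$ put
$$\psi(b)=\min_x\max_{0\le i\le m}\,(f_i(x)-b_i),$$
and let $u$ attain the minimum. By Gordan's theorem there is a probability vector $v$, supported on the indices attaining the maximum at $u$, with $\sum v_i\nabla f_i(u)=0$. By (1.2), $u$ minimizes $v\cdot F$. Hence for every $b'$,
$$\psi(b')\ge v\cdot F(u)-v\cdot b'=\psi(b)-v\cdot(b'-b),$$
so $\psi$ is convex.

Set $G(y)=(0,y)+\psi(0,y)(1,\dots,1)$ for $y\in E^m$. A minimizer $x$ for $\psi(0,y)$ satisfies $F(x)\le G(y)$. Conversely, given $x$, take $y_i=f_i(x)-f_0(x)$. Then $\psi(0,y)\le f_0(x)$, so $G(y)\le F(x)$. Since $G$ is Lipschitz, mollification gives the smooth models. ∎

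## 3. MEANS DETERMINED BY A KERNEL

Call $\eta:E^d\times E^d\to E^d$, $d\ge1$, *admissible* if it is continuous and semialgebraic and some coercive $C^1$ function satisfies (1.2) with it. The convex kernel $\eta(y,u)=y-u$ is admissible.

By analogy with the Riemannian centre of mass [14], call $u$ a *mean* of points $y_p$ with probability weights $\alpha_p$ if $\sum\alpha_p\eta(y_p,u)=0$. Every $g$ satisfying (1.2) then satisfies

$$g(u)\le\sum\alpha_p\,g(y_p). \tag{3.1}$$

For the convex kernel, (3.1) also holds for every convex function on a convex set containing the $y_p$.

Fix $q\ge3$ and $r\ge0$. Let $\Sigma$ be the set of nonconstant vectors in $\{1,-1\}^q$, and put
$$J=\Sigma\cup\{\pm1,\dots,\pm r\},\qquad J_{ij}=\{\sigma\in\Sigma:\sigma_i=1,\ \sigma_j=-1\}\cup\{\pm1,\dots,\pm r\}.$$
A family $(y_p)_{p\in J}$ in $E^d$ *collides at* $\{i,j\}$ if there are a point $u$ and a probability vector $\alpha$ on $J_{ij}$, with $\alpha_a\alpha_{-a}=0$ for $a=1,\dots,r$, such that

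$$\sum\alpha_p\,\eta(y_p,u)=0=\sum\alpha_p\,\eta(y_{-p},u). \tag{3.2}$$

This condition is symmetric in $i$ and $j$.

**LEMMA 3.1.** *If $\eta$ is admissible and $d\le q+r-2$, then every family collides at some pair.*

*Proof.* The points $\xi=(\theta,\zeta)\in E^q\times E^r$ with
$$\sum\theta_i=0,\qquad \max\theta_i-\min\theta_i+\sum|\zeta_a|=1$$
form a sphere of dimension $q+r-2$. On it define
$$\alpha_\sigma(\xi)=\Big(\min_{\sigma_i=1}\theta_i-\max_{\sigma_j=-1}\theta_j\Big)^+,\qquad \alpha_{\pm a}(\xi)=(\pm\zeta_a)^+ .$$
The nonzero $\alpha_\sigma$ are the gaps between consecutive values of $\theta$. So $\alpha(\xi)$ is a probability vector, continuous in $\xi$, with $\alpha_p(-\xi)=\alpha_{-p}(\xi)$ and $\alpha_a\alpha_{-a}=0$. It is supported on $J_{ij}$ whenever $i\ne j$ index a largest and a smallest coordinate of $\theta$.

Restrict $\xi$ to a central subsphere of dimension $d$, identified with $S^d$ by an odd homeomorphism, and put
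$$V(\xi,u)=\sum_p\alpha_p(\xi)\,\eta(y_p,u).$$
It suffices to solve $V(\xi,u)=V(-\xi,u)=0$.

Let $\phi$ be a coercive $C^1$ solution of (1.2). For large $|u|$ we have $\phi(u)>\max\phi(y_p)$, and so $V(\xi,u)\cdot\nabla\phi(u)<0$. The gradient of a coercive $C^1$ function with bounded critical set has degree one on large spheres (Krasnosel'skii; see [15]). Let $D$ be a large closed ball about the origin, and let $P:E^{d+1}\to E^d$ be a coordinate projection. On $S^d\times\partial D$, the map $V$ is homotopic through nonvanishing maps to $-\nabla\phi(u)$, hence by Hopf's degree theorem to $-u$, and hence to $P\xi-u$.

The pair $(V(\xi,u),V(-\xi,u))$ has its entries exchanged by $\xi\mapsto-\xi$. It therefore defines a section of a vector bundle of rank $2d$ over the $2d$-manifold $(S^d/\pm)\times D$, with no zero on the boundary. The parity of the number of zeros of a transverse section depends only on its nonvanishing homotopy class on the boundary. For $P\xi-u$ the section has the single zero $P\xi=0$, $u=0$, and this zero is transverse. So the section given by $V$ has a zero. ∎

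## 4. AN ELIMINATION LEMMA

Lemma 3.1 concerns all pairs $\{i,j\}$ at once, whereas our program will test each family of points against only one pair. The next lemma shows that such tests are enough.

A *grid* is a product $T=T_1\times\dots\times T_k$ of finite sets. A *$c$-line* is obtained by fixing all coordinates except the $c$th. A *field* on $T$ is a tuple $h=(h_0,h_1,\dots,h_k)$ of maps into given Euclidean spaces, with $h_0$ constant and $h_c$ constant on every $c$-line.

**LEMMA 4.1.** *Let $k\ge2$. For each $S\subset\{1,\dots,k\}$ let $\mathcal R_S$ be a semialgebraic set of tuples $(h_0,\dots,h_k)$, membership in which depends only on $h_0$ and the $h_c$ with $c\in S$. Suppose that $\bigcap_S\mathcal R_S$ is empty.*

*Then there are a grid $T$ with all $|T_c|\ge2$, and functions $\omega_c:T\to\{0,1\}$ constant on $c$-lines, such that every field $h$ on $T$ has a point $t$ with*
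$$h(t)\notin\mathcal R_{S(t)},\qquad\text{where } S(t)=\{c:\omega_c(t)=1\}.$$

*Proof.* Given a grid and $\omega_1,\dots,\omega_s$, call a field *$s$-good* if $h(t)\in\mathcal R_S$ for all $t$ and all $S$ with
$$S\cap\{1,\dots,s\}=\{c\le s:\omega_c(t)=1\}.$$
We construct, for $s=0,\dots,k$, a grid with no $s$-good field. The case $s=k$ is the lemma. For $s=0$ a single point serves.

Suppose that $T,\omega_1,\dots,\omega_{s-1}$ admit no $(s-1)$-good field. Divide the conditions for being $(s-1)$-good into those with $s\notin S$ and those with $s\in S$. A *partial field* is a field with $h_s$ omitted. Let $\mathcal A_0$ and $\mathcal A_1$ be the sets of partial fields on $T$ that can be completed so as to meet the first and the second group of conditions, respectively. They are semialgebraic by the Tarski–Seidenberg theorem. They are disjoint, because the first group does not involve $h_s$, so a common element would have a completion meeting both groups.

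Replace $T_c$ by $T_c\times\{1,\dots,Q\}$ for every $c\ne s$. The new grid is $T\times W$, where $|W|=Q^{k-1}$. Keep $\omega_1,\dots,\omega_{s-1}$ as functions of $t\in T$. Put $\omega_s(t,w)=1$ exactly when $w\in W_1$, for a set $W_1\subset W$ to be chosen. Each $\omega_c$, $c\le s$, is constant on the new $c$-lines.

For a field $h$ on the new grid, let $H(w)$ be the partial field on $T$ obtained by fixing $w$. If $h$ is $s$-good, then $H(w)\in\mathcal A_1$ for $w\in W_1$ and $H(w)\in\mathcal A_0$ otherwise. Thus

$$W_1=\{w:H(w)\in\mathcal A_1\}. \tag{4.1}$$

Since $h_c$ does not depend on $w_c$, the components other than $h_s$ are specified by $v=O(Q^{k-2})$ real numbers. The right side of (4.1) is determined by the signs of $N=O(Q^{k-1})$ polynomials of bounded degree in these numbers. For $N\ge v\ge2$, any $N$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(50\Delta N/v)^v$ sign patterns [16, Theorem 6.2.1]. So only $\exp(O(Q^{k-2}\log Q))$ sets have the form (4.1). For large $Q$ this is less than $2^{Q^{k-1}}$, and we choose $W_1$ not of that form. ∎

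Now let $\eta$ be admissible and $d\le q+r-2$. Write $\Sigma=\{\pm\sigma^1,\dots,\pm\sigma^k\}$ and arrange a family $(y_p)$ as
$$h_0=(y_{\pm1},\dots,y_{\pm r}),\qquad h_c=(y_{\sigma^c},y_{-\sigma^c}).$$
The sets $S_{ij}=\{c:\sigma^c_i\ne\sigma^c_j\}$ are distinct for distinct pairs, as one sees from sign vectors with a single positive entry. Let $\mathcal R_{S_{ij}}$ consist of the families that do not collide at $\{i,j\}$, and let every other $\mathcal R_S$ be the whole space. These sets are semialgebraic, and their intersection is empty by Lemma 3.1. Take the grid given by Lemma 4.1.

Call a point $t$ *marked*, of *type* $\{i,j\}$, if $S(t)=S_{ij}$. Call a $c$-line $\ell$ *active* if $\omega_c=1$ on it, and write $\sigma(\ell)=\sigma^c$. We have the following two facts.

**(A)** The active lines through a marked point of type $\{i,j\}$ are exactly the lines $\ell$ through it with $\sigma_i(\ell)=-\sigma_j(\ell)$.

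**(B)** For every field $h$ there is a marked point $t$ such that $h(t)$ collides at the type of $t$.

## 5. EXISTENCE OF THE PROGRAM AND ITS KERNEL

We turn this grid into $q$ functions of $(x,z)\in E^4\times\mathbb C$.

Fix a smooth $\chi:E^1\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[-\frac12,\infty)$. Choose $M\ge 18\max(\|\chi'\|_\infty,\|\chi''\|_\infty)$ and put $\gamma=1/(100M)$. The function

$$\Phi(s,\zeta)=M(e^s-1)+|\zeta-\chi(s)|^2,\qquad s\in E^1,\quad \zeta\in\mathbb C,\quad |\zeta|<2, \tag{5.1}$$

is convex, and nondecreasing in $s$. Indeed, its $s$-derivative is $Me^s-2(\operatorname{Re}\zeta-\chi)\chi'$, and its Hessian form is
$$\big(Me^s-2(\operatorname{Re}\zeta-\chi)\chi''\big)\dot s^2+2|\dot\zeta-\chi'\dot s|^2 .$$
Both are nonnegative, since $|\operatorname{Re}\zeta-\chi|\le3$ and $\chi',\chi''$ vanish for $s\le-1$.

*Placing the grid.* Let $\rho_1(t)$ be the rank of $t$ in the lexicographic order of $T$, and $\rho_2(t)$ its rank when the coordinates are read backwards. Put $\rho_3=-\rho_1$ and $\rho_4=-\rho_2$.

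A point off a $c$-line $\ell$ differs from it in a coordinate before or after the $c$th. In one of the two orders it therefore precedes or follows all of $\ell$. So $t\in\ell$ if and only if $\rho_a(t)\le\max_\ell\rho_a$ for $a=1,\dots,4$. With $R=28/\gamma$, define points and linear forms on $E^4$ by
$$x^\ell=\big(R^{-\max_\ell\rho_a}\big)_{a=1}^4,\qquad L_t(x)=\frac\gamma4\sum_{a=1}^4R^{\rho_a(t)}x_a .$$
Then

$$L_t(x^\ell)\le\gamma\ \text{ if } t\in\ell,\qquad L_t(x^\ell)\ge7\ \text{ if } t\notin\ell. \tag{5.2}$$

Let $\Omega$ be the convex hull of the $x^\ell$ with $\ell$ active. If a convex combination of these points has $L_t\le2$, then the lines missing $t$ carry weight at most $2/7<1/3$. Hence, whenever three half-spaces $\{L_t\le2\}$, not necessarily distinct, meet in $\Omega$, their points $t$ lie on one active line.

By compactness this remains true when $\Omega$ is replaced by a slightly larger polytope $\overline C$ in the open positive orthant, whose interior $C$ contains $\Omega$. For marked $t$ define the *cap*
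$$K_t=\{x\in\overline C:L_t(x)\le2\}.$$

For active $\ell$, let $V_\ell$ be the union of $\{x^\ell\}$ and all $K_t\cap K_{t'}$ with $t\ne t'$ marked points of $\ell$. Two distinct points of $T$ lie on at most one line. The preceding property and (5.2) therefore show that:

- every point lying in two caps belongs to some $V_\ell$;
- $K_t$ meets $V_\ell$ only if $t\in\ell$;
- the compact sets $V_\ell$ are pairwise disjoint.

*The functions.* Let $t$ be marked, of type $\{i,j\}$ with $i<j$. Choose a smooth $\tau_t:E^4\to E^1$ that, for each active $\ell\ni t$, equals $0$ on $V_\ell$ if $\sigma_i(\ell)=1$ and $\pi$ on $V_\ell$ otherwise. On $K_t$ set
$$\nu_i=e^{\mathbf i\tau_t},\qquad \nu_j=-e^{\mathbf i\tau_t},\qquad\text{where } \mathbf i=\sqrt{-1}.$$
By (A), these equal $\sigma_i(\ell)$ and $\sigma_j(\ell)$ on $K_t\cap V_\ell$. The definitions thus agree wherever caps overlap.

Let $\mathcal T_i$ be the set of marked points whose type contains $i$, and put
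$$\mu_i=\beta^{-1}\log\Big(e^{-2\beta}+\sum_{t\in\mathcal T_i}e^{-\beta L_t}\Big).$$
This function is smooth and convex. Take $\beta$ so large that
$$0\le\mu_i-\max\{-2,\ -L_t\ (t\in\mathcal T_i)\}\le\gamma .$$
Then $\chi(\mu_i)$ vanishes near every point at which $L_t\ge\frac32$ for all $t\in\mathcal T_i$. So $\chi(\mu_i)\nu_i$, extended by zero, is smooth on $C$.

On $X=C\times\{|z|<2\}$ define

$$\phi_i(x,z)=M\big(e^{\mu_i(x)}-1\big)+\big|z-\chi(\mu_i(x))\,\nu_i(x)\big|^2+B(x,z). \tag{5.3}$$

Here $B$ is a small positive multiple of $(4-|z|^2)^{-1}+\sum\lambda(x)^{-1}$, where $\lambda$ runs over the affine functions, positive on $C$, that define its facets. We choose the multiple so that $B(x^\ell,\pm1)\le0.05$ for all active $\ell$.

**LEMMA 5.1.** *The $\phi_i$ are smooth, are bounded below by $-M$, and tend to $+\infty$ at $\partial X$. They and all affine functions of $x$ satisfy* (1.2) *with one $C^\infty$ kernel. If $t$ is marked of type $\{i,j\}$, then*

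$$\phi_i(x,z)+\phi_j(x,z)\ge1.96\quad\text{whenever } L_t(x)\le2\gamma, \tag{5.4}$$

*and for every active $\ell\ni t$,*

$$\phi_i(x^\ell,\sigma_i(\ell))\le0.1,\qquad \phi_j(x^\ell,\sigma_j(\ell))\le0.1. \tag{5.5}$$

*Proof.* The first sentence follows from (5.3).

If $L_t(x)\le2\gamma$, then $\mu_i,\mu_j\ge-2\gamma$, both values of $\chi$ are $1$, and $\nu_j=-\nu_i$. The sum in (5.4) is then at least $2-4M\gamma=1.96$. At $x^\ell$ we have $|\mu_i|\le\gamma$ and $\nu_i=\sigma_i(\ell)$, and likewise for $j$. This gives (5.5).

It remains to construct the kernel. Take a smooth function $\kappa$ that equals $1$ on $(-\infty,\frac32]$ and $0$ on $[2,\infty)$, and define on $C$ the 1-form
$$A=\sum_{t\text{ marked}}\kappa(L_t)\,d\tau_t .$$
For $t\ne t'$, the open subset of $C$ where $L_t<2$ and $L_{t'}<2$ is empty or lies in $V_\ell$ for the line $\ell$ through $t$ and $t'$. So $d\tau_{t'}=0$ there. Hence $A=d\tau_t$ wherever $L_t<\frac32$.

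Join $(x^0,z^0)$ to $(x^1,z^1)$ by the curve
$$x(s)=(1-s)x^0+sx^1,\qquad z(s)=e^{\mathbf i\theta(s)}\zeta(s),\qquad 0\le s\le1,$$
where
$$\theta(s)=\int_0^sA_{x(s')}(x^1-x^0)\,ds',\qquad \zeta(s)=(1-s)z^0+se^{-\mathbf i\theta(1)}z^1 .$$
The curve stays in $X$ and depends smoothly on its endpoints. Affine functions of $x$ are affine along it, and $B$ is convex along it because $|z(s)|=|\zeta(s)|$.

Near a parameter at which $L_t(x(s))<\frac32$ for some $t\in\mathcal T_i$, the quantity $e^{-\mathbf i\theta(s)}\nu_i(x(s))$ is a constant $c$ of modulus one. There
$$\phi_i-B=\Phi\big(\mu_i(x(s)),\ \bar c\,\zeta(s)\big).$$
Near any other parameter $\chi(\mu_i)=0$, and the same formula holds with $c=1$. The first argument of $\Phi$ is convex in $s$ and the second is affine. So $\phi_i$ is locally convex, and hence convex, along the curve. The initial velocity of the curve is therefore a kernel for all the functions in question. ∎

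The open convex set $X$ is diffeomorphic to $E^6$. A diffeomorphism carries a smooth kernel to a smooth kernel and makes the $\phi_i$ coercive. We may therefore continue to work on $X$.

## 6. NECESSITY OF $m$ VARIABLES

**THEOREM 6.1.** *Let $n\ge6$ and $m\ge6$.*

(a) *There is a coercive $C^\infty$ invex program on $E^n$, with $m$ constraints and a $C^\infty$ kernel, which for some $\varepsilon>0$ has no convex $\varepsilon$-model in fewer than $m$ variables.*

(b) *For each admissible kernel $\eta$ on $E^d$ with $d<m$, there is such a program which for some $\varepsilon>0$ has no $\varepsilon$-model on $E^d$ that is invex with kernel $\eta$.*

*Proof.* Adding the squares of further variables to the objective changes no models, so we take $n=6$. For (a), take $d=m-1$ and the convex kernel; a convex model in fewer variables can be placed in $E^{m-1}$. In both cases the model satisfies (3.1), and nothing else about it will be used.

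Put $q=m-3$ and $r=4$, so that $d\le q+r-2$. Carry out the constructions of Sections 4 and 5, and define
$$F=\Big(\phi_1-\Lambda\sum_{a=1}^4x_a,\ \dots,\ \phi_q-\Lambda\sum_{a=1}^4x_a,\ \ \Lambda x_1,\dots,\Lambda x_4\Big).$$
This has $m+1$ components, and by Lemma 5.1 it is a program of the required kind. We show that for large $\Lambda$ it has no model $G$ with $\varepsilon=1/20$. Constants implied by $O(\cdot)$ will be independent of $\Lambda$ and $G$.

Fix $x^*\in C$ and $\delta>0$ such that $x^*\pm\delta e_a\in C$ for the four unit vectors $e_a$. The *test points* are $(x^*\pm\delta e_a,0)$ and $(x^\ell,\pm1)$ for active $\ell$. For each test point $P$, use (1.3) to choose $y(P)$ with $G(y(P))\le F(P)+\varepsilon$.

These choices define a field. Its constant component consists of the points $y_{\pm a}=y(x^*\pm\delta e_a,0)$. On an active $c$-line $\ell$ put
$$h_c=\big(y(x^\ell,1),\ y(x^\ell,-1)\big),$$
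and on the other $c$-lines put $h_c=0$.

By (B), there is a marked point $t$, of type $\{i,j\}$ say, at which (3.2) holds for some $u$ and $\alpha$. By (A), every $y_p$ occurring in (3.2) equals $y(P_p)$ for a test point $P_p$. For $\sigma\in\Sigma\cap J_{ij}$, the points $P_\sigma$ and $P_{-\sigma}$ have the same $x$-coordinate $x^\ell$, with $t\in\ell$, and (5.5) gives

$$\phi_i(P_\sigma)\le0.1,\qquad \phi_j(P_{-\sigma})\le0.1. \tag{6.1}$$

Apply (3.1) to both equations of (3.2), and then apply (1.3) to $u$. We obtain one point $(x,z)\in X$ satisfying, for both signs,
$$F(x,z)\le\sum_p\alpha_pF(P_{\pm p})+2\varepsilon .$$
Let $x^\pm$ and $\phi_l^\pm$ be the $\alpha$-averages of $x$ and $\phi_l$ over the points $P_{\pm p}$. Written out, these inequalities are

$$\Lambda(x_a^\pm-x_a)\ge-2\varepsilon,\qquad a=1,\dots,4, \tag{6.2}$$

$$\phi_l(x,z)+\Lambda\sum_{a=1}^4(x^\pm_a-x_a)\le\phi_l^\pm+2\varepsilon,\qquad l=1,\dots,q. \tag{6.3}$$

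Since $\phi_l\ge-M$ and $\phi_l^\pm=O(1)$, they imply

$$|x-x^\pm|=O(1/\Lambda),\qquad \phi_l(x,z)\le\phi_l^\pm+10\varepsilon. \tag{6.4}$$

Now $x_a^+-x_a^-=2\delta(\alpha_a-\alpha_{-a})$ and $\alpha_a\alpha_{-a}=0$. So the total weight of $\alpha$ outside $\Sigma$ is $O(1/\Lambda)$. It follows that
$$\begin{aligned}
L_t(x)&\le\gamma+O(1/\Lambda)&&\text{by (5.2) and (6.4),}\\
\phi_i(x,z)+\phi_j(x,z)&\le\phi_i^++\phi_j^-+20\varepsilon&&\text{by (6.4),}\\
&\le1.2+O(1/\Lambda)&&\text{by (6.1).}
\end{aligned}$$
For large $\Lambda$ this contradicts (5.4). ∎

By Theorem 2.1, both parts are sharp: the convex kernel on $E^m$ serves for every coercive invex program with $m$ constraints.

## 7. FURTHER GENERALIZATION

Hanson also introduced the weaker requirement

$$\eta(y,u)\cdot\nabla g(u)\ge0\ \Longrightarrow\ g(y)\ge g(u), \tag{7.1}$$

which is pseudo-convexity when $\eta(y,u)=y-u$. Allowing such functions, or quasi-convex ones, in the model saves at most four variables in the worst case.

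**THEOREM 7.1.** *Let $n\ge6$ and $m\ge6$.*

(a) *There is a coercive $C^\infty$ invex program on $E^n$, with $m$ constraints and a $C^\infty$ kernel, which for some $\varepsilon>0$ has no $\varepsilon$-model by quasi-convex functions on a convex set in fewer than $m-4$ variables.*

(b) *For each admissible $\eta$ on $E^d$ with $d<m-4$, there is such a program which for some $\varepsilon>0$ has no $\varepsilon$-model by differentiable functions on $E^d$ satisfying* (7.1).

*Proof.* Again take $n=6$, and for (a) take $d=m-5$ and the convex kernel. In either case a mean $u$ of points $y_p$ satisfies

$$g(u)\le\max_pg(y_p) \tag{7.2}$$

for each component $g$ of the model. In (b) this holds because some $p$ has $\eta(y_p,u)\cdot\nabla g(u)\ge0$.

Put $q=m-3$ and $r=0$, and let $F=(\phi_1,\dots,\phi_q,x_1,\dots,x_4)$. Given a model, form a field from the test points $(x^\ell,\pm1)$ as before. By (B) we obtain a collision at a marked point $t$ of some type $\{i,j\}$.

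Every $\ell\ni t$ has $x_a^\ell\le R^{-\rho_a(t)}$. Hence (7.2), (6.1) and (1.3) give a point $(x,z)$ with
$$\phi_i(x,z)\le0.1+2\varepsilon,\qquad \phi_j(x,z)\le0.1+2\varepsilon,\qquad x_a\le R^{-\rho_a(t)}+2\varepsilon .$$
If $\varepsilon\le1/20$ and $2\varepsilon\le\min_{a,t}R^{-\rho_a(t)}$, then $L_t(x)\le2\gamma$, and (5.4) is contradicted. ∎

*Comment.* The lower bounds hold for a positive $\varepsilon$, so they persist under uniformly small changes in the functions. The examples are not explicit, since the grid comes from a counting argument, and in the parts (b) the example depends on the prescribed kernel. We have not determined the exact number of variables when $n\le5$, or closed the gap between $m-4$ and $m$ for quasi-convex models.

## REFERENCES

1. M. A. HANSON, On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* **80** (1981), 545–550.
2. B. D. CRAVEN, Invex functions and constrained local minima, *Bull. Austral. Math. Soc.* **24** (1981), 357–366.
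3. J. E. MARTÍNEZ-LEGAZ, What is invexity with respect to the same η?, *Taiwanese J. Math.* **13** (2009), 753–755.
4. M. A. HANSON AND B. MOND, Convex transformable programming problems and invexity, *J. Inform. Optim. Sci.* **8** (1987), 201–207.
5. R. PINI, Convexity along curves and invexity, *Optimization* **29** (1994), 301–309.
6. M. GALEWSKI, On some connection between invex and convex problems in nonlinear programming, *Control Cybernet.* **30** (2001), no. 1.
7. I. FATKHULLIN, N. HE, G. LAN, AND F. WOLF, Global solutions to non-convex functional constrained problems with hidden convexity, arXiv:2511.10626.
8. N. BOUMAL, C. CRISCITIELLO, AND Q. REBJOCK, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972.
9. M. TANCER, Non-representability of finite projective planes by convex sets, *Proc. Amer. Math. Soc.* **138** (2010), 3285–3291.
10. N. ALON, P. FRANKL, AND V. RÖDL, Geometrical realization of set systems and probabilistic communication complexity, *in* "Proc. 26th FOCS," pp. 277–280, 1985.
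11. J. FOX, J. PACH, AND A. SUK, Enumeration of intersection graphs of x-monotone curves, arXiv:2405.20547.
12. A. K. CHANDRA, M. L. FURST, AND R. J. LIPTON, Multi-party protocols, *in* "Proc. 15th STOC," pp. 94–99, 1983.
13. B. CHAZELLE, Lower bounds for orthogonal range searching: I. The reporting case, *J. ACM* **37** (1990), 200–212.
14. H. KARCHER, Riemannian center of mass and mollifier smoothing, *Comm. Pure Appl. Math.* **30** (1977), 509–541.
15. H. AMANN, A note on degree theory for gradient mappings, *Proc. Amer. Math. Soc.* **85** (1982), 591–595.
16. J. MATOUŠEK, "Lectures on Discrete Geometry," Springer, New York, 2002.
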